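# A One-Inequality Proof of the Lee–Kim Value Function Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Bayesian reinforcement learning (BRL) often relies on computable bounds on the Bayes-optimal value. Lee and Kim (2015) showed that value iteration with a decreasing number of virtual observations bounds this value, both at the current belief and at the beliefs that follow it. We give a simpler proof of their theorem. It uses only that a fraction with a smaller numerator and a larger denominator is smaller, and the same comparison yields both the upper and the lower bound. The proof also shows that one virtual observation can be dropped from every iteration. We show that no further reduction is valid in general.

## Introduction

An agent in an unknown environment has to weigh immediate reward against information. Model-based BRL resolves this tradeoff by planning over beliefs about the environment. Exact planning is rarely feasible, so many algorithms work with upper and lower bounds on the optimal value.

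Lee and Kim (2015) obtain such bounds by freezing the belief and adding virtual observations of the best or worst successor state. Their main theorem states that every intermediate iterate is a valid infinite-horizon bound at the corresponding depth of the search tree. Their proof expands the difference between the virtual and true backups in terms of observation counts, and then rearranges it until the coefficients cancel.

In this paper, we show that this calculation is unnecessary. Every successor *other than the target of the virtual observations* is at most as likely in the virtual model as under the true posterior. Thus the virtual model differs from the posterior only by moving probability onto its target, and the theorem follows. We prove the full statement, assuming nothing beyond the Bellman equation, and then determine how many virtual observations it requires.

## Background and Related Work

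Let $S$ and $A$ be finite sets of states and actions, let $R(s,a,s')\in[R_{\min},R_{\max}]$ be a known reward, and let $\gamma\in[0,1)$ be the discount factor. A belief $b$ about the transition function is a product of Dirichlet distributions, one for each pair $(s,a)$, with positive parameters (counts) $n_b^{s,a}(s')$. It predicts

$$T_b(s,a,s')=\frac{n_b^{s,a}(s')}{n_b^{s,a}},\qquad\text{where } n_b^{s,a}=\sum_{s'}n_b^{s,a}(s').$$

Observing $(s,a,s')$ adds one to the corresponding count, giving the updated belief $b_a^{s,s'}$. The Bayes-optimal value $V^*$ is an expected discounted sum of rewards, so it lies between $R_{\min}/(1-\gamma)$ and $R_{\max}/(1-\gamma)$. It satisfies the Bellman equation (Duff 2002)

$$
\begin{aligned}
V^*(\langle s,b\rangle)&=\max_a Q^*(\langle s,b\rangle,a),\\
Q^*(\langle s,b\rangle,a)&=\sum_{s'}T_b(s,a,s')\big[R(s,a,s')+\gamma V^*(\langle s',b_a^{s,s'}\rangle)\big].
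\end{aligned}
$$

Bounding a Bayesian value by best-case and worst-case models goes back at least to Satia and Lave (1973). The virtual observations used here come from Bayesian optimistic local transitions (BOLT) (Araya-López, Thomas, and Buffet 2012a). Lemma 4.1 of that paper is a finite-horizon upper bound at the current belief, with a constant number of virtual observations. Its proof is deferred to a report (Araya-López, Thomas, and Buffet 2012b) that we have not been able to consult. Kawaguchi and Araya-López (2013, Lemma 2) follow that proof for a variant of BOLT, bounding a difference of fractions by maximizing over the number of belief updates. Lee and Kim (2015) introduced the decreasing schedule studied below, and theirs is the only earlier proof of the resulting theorem that we know.

The ingredients of our proof are familiar. The induction on the iteration number is the one used by Lee and Kim. Moving probability toward the best successor is a standard device in bounded-parameter MDPs (Givan, Leach, and Dean 2000) and in optimistic planning (Jaksch, Ortner, and Auer 2010). The first fraction in Eq. (1) below is the lower predictive probability of the imprecise Dirichlet model (Walley 1996). Our contribution is the observation that this device and Eq. (1) replace all of the algebra on counts.

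## Upper and Lower Bounds from One Inequality

Fix a belief $b$ and an integer $\eta>0$. At iteration $i=1,\dots,\eta$, Lee and Kim add $k_i=\eta-i+1$ virtual observations of a target state $\sigma$:

$$\tilde T^i_\sigma(s,a,s')=\frac{n_b^{s,a}(s')+k_i\,\delta_\sigma(s')}{n_b^{s,a}+k_i},$$

where $\delta_\sigma$ is the indicator of $\sigma$. Their upper bound starts at $U^0(s)=R_{\max}/(1-\gamma)$ and continues with

$$U^i(s)=\max_a\max_\sigma\sum_{s'}\tilde T^i_\sigma(s,a,s')\big[R(s,a,s')+\gamma U^{i-1}(s')\big].$$

We omit their subscripts $b,\eta$. Let $B_m$ be the set of beliefs obtained from $b$ by at most $m$ updates. In particular, $B_m$ contains every belief reachable by $m$ actions.

**Theorem 1** (Lee and Kim 2015, Theorem 1). *For all $0\le i\le\eta$, $s\in S$ and $c\in B_{\eta-i}$,*

$$U^i(s)\ge V^*(\langle s,c\rangle).$$

*Proof.* We use induction on $i$. The case $i=0$ holds because $V^*\le R_{\max}/(1-\gamma)$. For $i\ge1$, fix $s$, $c\in B_{\eta-i}$ and an action $a$. Let $\sigma$ maximize

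$$f(s')=R(s,a,s')+\gamma U^{i-1}(s'),$$

and consider the distributions $p=T_c(s,a,\cdot)$ and $q=\tilde T^i_\sigma(s,a,\cdot)$. From $b$ to $c$, no count decreases and no total grows by more than $\eta-i\le k_i$. Hence

$$q(s')=\frac{n_b^{s,a}(s')}{n_b^{s,a}+k_i}\le\frac{n_c^{s,a}(s')}{n_c^{s,a}}=p(s')\qquad\text{for all } s'\ne\sigma. \tag{1}$$

So $q$ is obtained from $p$ by moving probability onto $\sigma$, where $f$ is largest, and this cannot lower the mean of $f$. Therefore

$$Q^*(\langle s,c\rangle,a)\ \le\ \mathbb E_p f\ \le\ \mathbb E_q f\ \le\ U^i(s).$$

The first inequality is the induction hypothesis at the beliefs $c_a^{s,s'}\in B_{\eta-i+1}$, and the last is the definition of $U^i$. Now maximize over $a$. □

Taking $i=\eta$ gives the bound at the current belief.

**Corollary 1.** *For all $s\in S$, $U^\eta(s)\ge V^*(\langle s,b\rangle)$.*

The original induction step is a chain of eight relations followed by a separate cancellation identity. It introduces the counts along the path from $b$ to $c$, subtracts a common part from the two backups, bounds the remainder by its value at the best state, and sums the remaining coefficients. The bounding step tacitly needs the comparison of fractions in Eq. (1), since the coefficients must be nonnegative. The proof above keeps only that comparison. It never computes the probability of the target state, which is the one coordinate where real and virtual observations compete in the numerator.

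The lower bound starts at $L^0(s)=R_{\min}/(1-\gamma)$ and continues with

$$L^i(s)=\max_a\min_\sigma\sum_{s'}\tilde T^i_\sigma(s,a,s')\big[R(s,a,s')+\gamma L^{i-1}(s')\big].$$

**Theorem 2** (Lee and Kim 2015, Theorem 2). *For all $0\le i\le\eta$, $s\in S$ and $c\in B_{\eta-i}$,*

$$L^i(s)\le V^*(\langle s,c\rangle).$$

*Proof.* The case $i=0$ holds because $V^*\ge R_{\min}/(1-\gamma)$. In the induction step, let $\sigma$ minimize $f(s')=R(s,a,s')+\gamma L^{i-1}(s')$, and define $p$ and $q$ as before. Eq. (1) holds for any target, so probability now moves to where $f$ is smallest. Thus

$$Q^*(\langle s,c\rangle,a)\ \ge\ \mathbb E_p f\ \ge\ \mathbb E_q f\ \ge\ \min_\tau\sum_{s'}\tilde T^i_\tau(s,a,s')f(s').$$

Now maximize over $a$. □

**Corollary 2.** *For all $s\in S$, $L^\eta(s)\le V^*(\langle s,b\rangle)$.*

The initial values enter only through the base case. Both theorems therefore hold for any initialization with $L^0(s)\le V^*(\langle s,c\rangle)\le U^0(s)$ for all $s\in S$ and $c\in B_\eta$. This covers the use of offline bounds in Algorithm 4 of Lee and Kim. Their assumption of nonnegative rewards is not needed.

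## Analysis of the Number of Virtual Observations

The proofs above use the schedule only through $k_i\ge\eta-i$. We now show that this condition is exact.

**Theorem 3.** *Define the iterates using arbitrary real numbers $k_1,\dots,k_\eta\ge0$. The conclusion of Theorem 1 holds for all $S$, $A$, $R$, $\gamma$ and $b$ if and only if $k_i\ge\eta-i$ for every $i$. The same is true of Theorem 2.*

*Proof.* Sufficiency was shown above. For necessity, suppose that $k_i<m=\eta-i$ for some $i$. Take two states $x,y$ and one action, and let every count of $b$ be one. Let $c$ be the belief after $m$ transitions from $x$ to itself.

Give reward 1 for entering $x$ and reward 0 for entering $y$. All values and iterates lie in $[0,1/(1-\gamma)]$, so

$$U^i(x)\le\frac{1+k_i}{2+k_i}+\frac{\gamma}{1-\gamma},\qquad V^*(\langle x,c\rangle)\ge\frac{1+m}{2+m}.$$

Since $k_i<m$, the upper bound fails for small enough $\gamma>0$. With the two rewards exchanged,

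$$L^i(x)\ge\frac1{2+k_i},\qquad V^*(\langle x,c\rangle)\le\frac1{2+m}+\frac{\gamma}{1-\gamma},$$

and the lower bound fails for small enough $\gamma>0$. □

## Conclusion and Future Work

We derived the bounds of Lee and Kim from one fact: away from its target, the virtual transition function lies below the prediction of every posterior at the relevant depth. The argument also identifies $k_i=\eta-i$ as the smallest schedule that is valid for all models.

The Dirichlet assumption was used only to verify Eq. (1). For another family of priors, it would suffice to bound each predictive probability from below over $B_{\eta-i}$ and assign the remaining probability to the target. Finding good bounds of this kind for structured priors is a natural next step.
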